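# A sampling lemma for convex minimization by determinantal mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A machine that holds $k$ random terms of a large convex objective typically reports the minimizer of its own terms. This estimate depends nonlinearly on the sample, and guarantees for it usually require incoherence, smoothness or strong convexity. We give guarantees that require none of these, provided that the sampled terms receive random exponential weights. For arbitrary convex losses in $d$ variables, the local minimizer is the *exact* minimizer of a reweighted full problem. The new weights are unbiased and lie within expected squared Hellinger distance $2d/k$ of the true ones. This extends the sampling lemma of linear programming to all sums of convex functions. The statement fails for equal weights, already in two dimensions, but perturbing them by a relative amount $1/k$ restores the distance bound up to a logarithm. We also show that, on every dataset, the squared Hellinger distances by which single deletions move the law of the minimizer sum to at most $3d$. Both results follow from one reduction, obtained by expanding the Hessian determinant: any comparison between random weights that holds for all linear sketches of dimension $2d$ also holds for every convex minimizer in dimension $d$.

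## 1 Introduction

Subsampling, the bootstrap and many distributed solvers replace a sum of convex losses by a randomly weighted sum, and then minimize it. The objective is linear in the weights, but its minimizer is not. For quadratic losses this appears as the inversion bias of the sampled Hessian. Dereziński and Mahoney [DM19] showed that weighting each solution by the determinant of that Hessian cancels the bias exactly. Their identity concerns matrix inverses, and their finite-sample bound needs about $\mu d^2$ samples per machine, where the coherence $\mu$ can be arbitrarily large. We ask a more basic question: what does a solution computed from $O(d)$ samples say about the full problem, if we assume only convexity?

Our starting point is that the Hessian determinant is also the Jacobian in the density of a minimizer. Determinantal weights are therefore already present in the law of the solution, for every convex loss. We first state the resulting principle in general form.

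Let $\ell_1,\dots,\ell_n:\mathbb R^d\to(-\infty,\infty]$ be closed convex functions. For $s\in\mathbb R_+^n$, let $\mathcal L_s=\sum_{i:s_i>0}s_i\ell_i$. Our only standing assumption is that each $\mathcal L_s$ attains a finite minimum. Let $W(s)$ be its minimizer of least Euclidean norm. We write $T_\#\mu$ for the image of a measure $\mu$ under a map $T$, and $\mu\le\nu$ if $\mu(A)\le\nu(A)$ for all Borel sets $A$.

**Theorem 1.** *Let $\mu,\nu$ be finite measures on $\mathbb R^n_+$. If $S_\#\mu\le S_\#\nu$ for every $2d\times n$ matrix $S$, then*
$$W_\#\mu\le W_\#\nu .$$

To apply this to subsampling, let $P$ be any distribution on $\{1,\dots,n\}$, so that $\mathcal L_P$ is the full objective. Fix an integer $\beta\ge1$. Draw indices $z_1,\dots,z_k\sim P$ and weights $s_1,\dots,s_k\sim\mathrm{Gamma}(\beta)$, all independent. Here $\mathrm{Gamma}(\beta)$ is the law of a sum of $\beta$ standard exponentials. Define
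$$\textbf{Reweighted minimizer:}\qquad \hat w=W(\hat P),\qquad \hat P=\frac{\sum_{t=1}^k s_t\,\delta_{z_t}}{\sum_{t=1}^k s_t}.$$
The case $\beta=1$ is the Bayesian bootstrap, and $\beta\to\infty$ gives equal weights. Reweighting is cheap: for a sample mean, it multiplies the variance by at most $1+1/\beta$.

For probability measures $P$ and $Q$, define the affinity and the squared Hellinger distance by
$$\operatorname{aff}(P,Q)=\int\sqrt{dP\,dQ},\qquad \operatorname{Hel}^2(P,Q)=1-\operatorname{aff}(P,Q).$$
The sampled problem is far from the full one: for uniform $P$ we have $\operatorname{Hel}^2(\hat P,P)\ge1-\sqrt{k/n}$. Our main result says that its solution nevertheless solves a problem very close to the full one.

**Theorem 2.** *Let $k>2d$.*

*(a) If $\beta=1$, then $\hat w$ almost surely minimizes $\mathcal L_Q$ for $Q=\mathbb E[\hat P\mid\hat w]$, and*
$$\mathbb E[Q]=P,\qquad \mathbb E\big[\operatorname{Hel}^2(Q,P)\big]\le\frac{2d}{k}.$$

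*(b) For any $\beta$ and any $\delta\in(0,1)$, with probability at least $1-\delta$ the point $\hat w$ minimizes $\mathcal L_Q$ for some distribution $Q$ with*
$$\operatorname{Hel}^2(Q,P)\le\epsilon_d:=\frac{2d\ln(4\beta)+\ln(1/\delta)}{k-2d}.$$

In the language of numerical analysis, these are bounds on the *backward error* of subsampling. They do not depend on $n$, on $P$, or on the losses. As usual, turning them into bounds on the distance to the true minimizer requires information about the sensitivity of the problem. The consequences below need no such information.

### 1.1 Subsampled optimization

We begin with the local Newton step. Let $Z_1,\dots,Z_n$ be positive semidefinite (psd) matrices of any rank, let $\lambda>0$, and write $H_Q=\sum_iQ_iZ_i+\lambda I$. For a fixed gradient $g$, apply Theorem 2 to $\ell_i(p)=\frac12p^\top(Z_i+\lambda I)p-g^\top p$.

**Corollary 3.** *For $\beta=1$ and $k>2d$, there is a random distribution $Q$ such that*
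$$H_{\hat P}^{-1}g=H_Q^{-1}g,\qquad \mathbb E[H_Q]=H_P,\qquad \mathbb E\big[\operatorname{Hel}^2(Q,P)\big]\le 2d/k .$$

This holds at any coherence, including when $H_{\hat P}$ is not a spectral approximation of $H_P$.

For nonsmooth losses, even approximate stationarity of a sampled solution is delicate, because subdifferentials need not obey a uniform law of large numbers [TR25]. Theorem 2 gives stationarity directly.

**Corollary 4.** *Let $k>2d$ and $\ell_i=\tilde\ell_i+R$, where $R$ is closed and convex, and each $\tilde\ell_i$ is convex and $1$-Lipschitz in a fixed norm. With probability at least $1-\delta$, the subdifferential $\partial\mathcal L_P(\hat w)$ contains a vector of dual norm at most $2\sqrt{2\epsilon_d}$.*

More generally, $\hat w$ cannot overfit any fixed bounded criterion, however complicated.

**Corollary 5.** *Let $k>2d+2$, and let $f_1,\dots,f_n:\mathbb R^d\to[0,1]$ be arbitrary Borel functions. Write $f_Q=\sum_iQ_if_i$. With probability at least $1-\delta$,*
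$$\Big|\sqrt{f_P(\hat w)}-\sqrt{f_{\hat P}(\hat w)}\Big|\le\sqrt{2\epsilon_{d+1}}.$$

For example, suppose that the losses take values in $[0,1]$ on a common domain, and let $w^*=W(P)$. Apply the corollary to $f_i=\min\{\ell_i,1\}$ and to the constants $f_i=\ell_i(w^*)$. With probability at least $1-2\delta$,
$$\sqrt{\mathcal L_P(\hat w)}\le\sqrt{\mathcal L_P(w^*)}+2\sqrt{2\epsilon_{d+1}}.$$
For constant $\beta$, this bound has no factor $\log k$ and needs no Lipschitz condition.

### 1.2 Data deletion in federated learning

A machine that publishes its local solution reveals something about its records. To measure this, we fix the dataset $\ell_1,\dots,\ell_n$ and let only the weights be random.

Let $s$ have i.i.d. $\mathrm{Gamma}(\beta)$ coordinates. Obtain $s^{-i}$ by setting $s_i=0$, which deletes record $i$. Obtain $s^{+i}$ by adding an independent copy of $s_i$ to $s_i$, which duplicates record $i$. Let $\rho,\rho_i^-,\rho_i^+$ be the laws of $W(s),W(s^{-i}),W(s^{+i})$.

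**Theorem 6.** *For every Borel set $A\subseteq\mathbb R^d$,*
$$\sum_{i=1}^n\min\Big\{\rho(A),\ \sqrt{\rho_i^+(A)\,\rho_i^-(A)}\Big\}\ \ge\ (n-2\beta d)\,\rho(A).\tag{1}$$
*Consequently,*
$$\sum_{i=1}^n\operatorname{Hel}^2(\rho_i^+,\rho_i^-)\le2\beta d,\qquad \sum_{i=1}^n\operatorname{Hel}^2(\rho,\rho_i^-)\le3\beta d .$$

This is an analogue, for all convex losses, of the fact that leverage scores sum to at most $d$. It implies that the total variation distance between $\rho$ and $\rho_i^-$ is at most $\sqrt{6\beta d/n}$ on average over $i$. When $n\gg\beta d$, an observer who knows every record and sees $W(s)$ to infinite precision can hardly tell whether a typical record was used. No clipping or additive noise is involved. The guarantee is an average over records, so it is weaker than differential privacy.

For $\beta=1$ the constant $2d$ is exact. Take the $2d$ losses $(w_j\pm1)^2$, $j\le d$. With all weights positive the solution lies in the open cube $(-1,1)^d$, and after any deletion it lies on the boundary.

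The next result shows that random weights are necessary and that the dependence on their spread is optimal (proof in Appendix B).

**Proposition 7.** *(a) For every $k$ there are convex $3$-Lipschitz losses on $\mathbb R^2$ with the following property, for uniform $P$. Every sample of size $k$, taken with equal weights, has a unique minimizer. At that point all subgradients of $\mathcal L_P$ have norm at least $0.99$, and every $Q$ for which it is optimal has $\operatorname{Hel}^2(Q,P)\ge1/4$.*

*(b) There is an absolute constant $c>0$ such that, whenever $k\ge2d\ln(2\beta)$, some choice of losses, of $P$, and of Borel functions $f_i:\mathbb R^d\to[0,1]$ satisfies*
$$\mathbb E\Big[\Big(\sqrt{f_P(\hat w)}-\sqrt{f_{\hat P}(\hat w)}\Big)^2\Big]\ge c\,\frac{d\ln(2\beta)}{k}.$$

Corollary 5 uses Theorem 2(b) as a black box, so the order $d\ln(2\beta)/k$ cannot be improved in either. Taking $\beta=k^2$ perturbs equal weights by a relative amount $1/k$, and this already reduces the backward error in part (a) from a constant to $O(\log k/k)$.

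### 1.3 Related work

The closest precedent for Theorem 2 is the sampling lemma for linear and LP-type programs [Cla95, GW01], together with its sharp tail bound in scenario optimization [CG08]. It says that the solution for $k$ sampled constraints violates an $O(d/k)$ fraction of all constraints. Stable compression [BHMZ20] gives similar bounds in learning theory. These arguments need the solution to be determined by a few of the samples, whereas the minimizer of a sum typically depends on all of them.

Theorem 2 recovers the convex case of those results, up to constants. If $\ell_i$ is a common objective restricted to the $i$th constraint, then $Q$ vanishes on the violated constraints, so their mass is at most $2\operatorname{Hel}^2(Q,P)$. Our comparison of different sample sizes is modeled on this literature. To our knowledge, no such lemma was known for general sums, even with additional logarithmic factors.

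For quadratic losses, [CLM+15] showed that uniform sampling gives a spectral approximation after a small set of rows is downweighted. Work on inversion bias [DM19, GTD24, NLLM25] controls the mean of the local solution, using incoherence or leverage scores for its finite-sample bounds. Our results are complementary: they cover all convex losses and all data, but they do not remove the bias of an average of solutions.

The excess risk of convex empirical minimizers is studied in [Fel16, CLY23]. For stationarity, [DD22] control subgradients at nearby points, and [ADS26] seek points with a small subgradient using proximal methods. Classical stability bounds [BE02] and their use in unlearning [UMR+21] rely on Lipschitz conditions. Bagging stabilizes an *average* of bounded outputs with no further assumptions [SBW24], while Theorem 6 concerns the whole law of a single output.

Exponential weights go back to [Rub81, NR94]. Random weights have recently been used for private inference under regularity conditions [SR26] and for sparse mixture estimation [Jia26]. The change of variables in Lemma 8 is classical in the study of estimator densities [Sko90] and in objective perturbation [CMS11]. The new step is to combine it with the expansion of the determinant in the weights, which is the structure behind [DM19].

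## 2 A determinantal identity for convex minimizers

This section proves Theorem 1. We first treat smooth losses with a ridge term and a Gaussian linear term. Both terms serve only the proof and are then removed.

Let $\ell_i$ be smooth and convex, let $\lambda,\sigma>0$, and let $\xi\sim\mathcal N(0,I_d)$. Write $\varphi_\sigma$ for the density of $\sigma\xi$, and define
$$\widetilde W(s,\xi)=\operatorname*{argmin}_w\Big\{\sum_is_i\ell_i(w)+\frac\lambda2\|w\|^2-\sigma\xi^\top w\Big\}.$$
Let $G_w$ be the $d\times n$ matrix with columns $\nabla\ell_i(w)$. For a multi-index $\alpha$, let $s^\alpha=\prod_is_i^{\alpha_i}$.

**Lemma 8.** *There are continuous functions $c_\alpha\ge0$ such that, for all $s\in\mathbb R_+^n$ and all Borel $\psi\ge0$,*
$$\mathbb E_\xi\big[\psi(\widetilde W(s,\xi))\big]=\sum_{|\alpha|\le d}\int\psi(w)\,c_\alpha(w)\;s^\alpha\,\varphi_\sigma(\lambda w+G_ws)\,dw.\tag{2}$$

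**Proof.** The map $w\mapsto\lambda w+G_ws$ is the gradient of a smooth, strongly convex function. It is therefore a diffeomorphism of $\mathbb R^d$, and it sends $\widetilde W(s,\xi)$ to $\sigma\xi$. Hence $\widetilde W(s,\xi)$ has density
$$\varphi_\sigma(\lambda w+G_ws)\,\det\Big(\lambda I+\sum_is_i\nabla^2\ell_i(w)\Big).\tag{3}$$
The determinant is a polynomial $\sum_{|\alpha|\le d}c_\alpha(w)s^\alpha$ whose coefficients are continuous in $w$. Write $\lambda I$ and each Hessian as a sum of psd rank-one matrices. The Cauchy–Binet formula then expresses every coefficient as a sum of squared determinants. ∎

Formula (3) explains the link with determinantal averaging. For $\ell_i(w)=\frac12(x_i^\top w)^2$, conditioning on $\widetilde W=0$ reweights the law of $s$ by $\det H_s$, where $H_s=\lambda I+\sum_i s_ix_ix_i^\top$. For independent weights, Theorem 1 of [DM19] then reads $\mathbb E[H_s^{-1}\mid\widetilde W=0]=(\mathbb E H_s)^{-1}$.

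To reach general losses we use a standard approximation, proved in Appendix A.

**Lemma 9.** *For losses satisfying the standing assumption, there are smooth convex functions $\ell_i^{(q)}$, $q=1,2,\dots$, with the following property. If $\widetilde W_{\lambda,q}$ is built from them with $\sigma=1/q$, then for all $s$ and $\xi$,*
$$\lim_{\lambda\to0}\,\lim_{q\to\infty}\widetilde W_{\lambda,q}(s,\xi)=W(s).$$
*In particular, $W$ is Borel.*

**Proof of Theorem 1.** Apply Lemma 8 to $\widetilde W_{\lambda,q}$, and fix $w$ and $\alpha$. The nonnegative function $s\mapsto s^\alpha\varphi_\sigma(\lambda w+G_ws)$ depends only on $G_ws\in\mathbb R^d$ and on at most $d$ coordinates of $s$. It is therefore a function of $Ss$ for some $2d\times n$ matrix $S$. By hypothesis, its $\mu$-integral is at most its $\nu$-integral.

Since $c_\alpha\ge0$, formula (2) and Tonelli's theorem give
$$\int\mathbb E_\xi\big[\psi(\widetilde W_{\lambda,q}(s,\xi))\big]\,\mu(ds)\le\int\mathbb E_\xi\big[\psi(\widetilde W_{\lambda,q}(s,\xi))\big]\,\nu(ds).$$
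For bounded continuous $\psi\ge0$, Lemma 9 and dominated convergence yield $\int\psi\circ W\,d\mu\le\int\psi\circ W\,d\nu$. Such functions determine the order between finite Borel measures on $\mathbb R^d$. ∎

## 3 Finite-sample analysis

We now prove two inequalities for linear sketches and transfer them by Theorem 1. We need the following facts about log-concave measures.

**Lemma 10** ([Pré73, BL76]). *(a) A linear image of a distribution with a log-concave density has a log-concave density on the range of the map. On the real line, a log-concave density has a log-concave survival function.*

*(b) If a probability measure on $\mathbb R^r$ is proportional to $e^{-\|x-y\|^2/2\sigma^2}\nu(dx)$ with $\nu$ log-concave, then its covariance is at most $\sigma^2I$.*

The first inequality is the linear version of Theorem 6. Call a triple $a,u,v\ge0$ *admissible* if $a+2\sqrt{uv}\ge1$. By the AM–GM inequality, for $x,x^+,x^-\ge0$,
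$$\inf_{\text{admissible}}\ (ax+ux^++vx^-)=\min\big\{x,\sqrt{x^+x^-}\big\}.\tag{4}$$

**Lemma 11.** *Let $S$ be an $r\times n$ matrix, and let $\tau,\tau_i^+,\tau_i^-$ be the laws of $Ss,Ss^{+i},Ss^{-i}$, with weights as in Section 1.2. For any admissible triples $(a_i,u_i,v_i)$,*
$$\sum_i\big(a_i\tau+u_i\tau_i^++v_i\tau_i^-\big)\ \ge\ (n-\beta r)\,\tau .$$

**Proof.** First let $\beta=1$. Let $h,h_i^+,h_i^-$ be the densities of the three laws after convolution with $\mathcal N(0,\sigma^2I_r)$, and set $\theta_i=h_i^+h_i^-/h^2$. We claim that for every $y$,
$$0\le\theta_i(y)\le1\qquad\text{and}\qquad\sum_i\big(1-\theta_i(y)\big)\le r.\tag{5}$$

Fix $y$ and consider the log-concave probability density
$$\pi(s)=e^{-\sum_js_j}\,\varphi_\sigma(y-Ss)/h(y),\qquad s\in\mathbb R^n_+.$$
Let $\pi_i$ be the marginal density of $s_i$, which is continuous on $[0,\infty)$, and let $b_i$ be its mean. The $\mathrm{Gamma}(2)$ density is $te^{-t}$, so $b_i=h_i^+(y)/h(y)$. Also $\pi_i(0)=h_i^-(y)/h(y)$. Thus $\theta_i(y)=b_i\pi_i(0)$.

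By Lemma 10(a), $\Pr_\pi(s_i>t)$ is log-concave in $t$. It has value $1$ and slope $-\pi_i(0)$ at $t=0$, so it is at most $e^{-\pi_i(0)t}$. Integrating over $t$ gives $b_i\pi_i(0)\le1$.

Next, integrate $\partial_i[(s_i-b_i)\pi(s)]$ over the orthant. Only the face $s_i=0$ contributes a boundary term, so
$$b_i\pi_i(0)=1+\mathbb E_\pi\big[(s_i-b_i)\,\partial_i\ln\pi\big].$$
Here $\nabla\ln\pi=-\mathbf 1+\sigma^{-2}S^\top(y-Ss)$. Summing over $i$ and using $\mathbb E_\pi[s-b]=0$, we get
$$\sum_i\big(1-\theta_i(y)\big)=\sigma^{-2}\operatorname{tr}\operatorname{Cov}_\pi(Ss).$$
Under $\pi$, the law of $Ss$ has the form in Lemma 10(b), with $\nu=\tau$. The right side is therefore at most $r$, which proves (5).

Now let $\beta$ be arbitrary, and keep $h,h_i^\pm,\theta_i$ as above. Each of $s,s^{+i},s^{-i}$ is a sum of $\beta$ independent copies of its version for $\beta=1$. After convolution with $\mathcal N(0,\beta\sigma^2I_r)$, the three laws thus have the $\beta$-fold convolutions $h^{*\beta}$ and $(h_i^\pm)^{*\beta}$ as densities.

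By (5), $\theta_ih\le\min\{h,(h_i^+h_i^-)^{1/2}\}$. The Cauchy–Schwarz inequality then gives
$$(\theta_ih)^{*\beta}\le\min\Big\{h^{*\beta},\ \sqrt{(h_i^+)^{*\beta}\,(h_i^-)^{*\beta}}\Big\}.$$
Also by (5), for all $y_1,\dots,y_\beta$,
$$\sum_i\prod_j\theta_i(y_j)\ \ge\ \sum_i\Big(1-\sum_j\big(1-\theta_i(y_j)\big)\Big)\ \ge\ n-\beta r .$$
Hence $\sum_i(\theta_ih)^{*\beta}\ge(n-\beta r)h^{*\beta}$. Together with (4), this proves the lemma for the smoothed laws. The inequality passes to the weak limit as $\sigma\to0$. ∎

**Proof of Theorem 6.** We may assume that $n>2\beta d$. For admissible triples, set
$$\mu=(n-2\beta d)\operatorname{Law}(s),\qquad \nu=\sum_i\big(a_i\operatorname{Law}(s)+u_i\operatorname{Law}(s^{+i})+v_i\operatorname{Law}(s^{-i})\big).$$
Lemma 11 with $r=2d$ verifies the hypothesis of Theorem 1. Evaluating $W_\#\mu\le W_\#\nu$ on $A$ and optimizing the triples by (4) gives (1).

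The affinity of two probability measures $\kappa,\kappa'$ is the infimum of $\sum_A\sqrt{\kappa(A)\kappa'(A)}$ over finite Borel partitions, and refining a partition does not increase this sum. Summing (1) over the cells of a common refinement therefore gives $\sum_i\operatorname{aff}(\rho_i^+,\rho_i^-)\ge n-2\beta d$.

For the last claim, apply on each cell the inequality
$$2\sqrt{xx^-}+x^+\ \ge\ 3(xx^+x^-)^{1/3}\ \ge\ 3\min\big\{x,\sqrt{x^+x^-}\big\}.$$
This gives $2\sum_i\operatorname{aff}(\rho,\rho_i^-)+n\ge3(n-2\beta d)$, as required. ∎

The second linear inequality compares concentrated weights with exponential ones. It is a pointwise relative of the entropy comparison in [CZ94].

**Lemma 12.** *Let $s$ have i.i.d. $\mathrm{Gamma}(\beta)$ coordinates and let $s'$ have i.i.d. standard exponential coordinates. For every $r\times n$ matrix $S$, we have $\operatorname{Law}(Ss/\beta)\le\beta^r\operatorname{Law}(Ss')$. Consequently,*
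$$\operatorname{Law}(W(s))\le\beta^{2d}\operatorname{Law}(W(s')).$$

**Proof.** Passing to the range of $S$, we may assume that $Ss'$ has a log-concave density $h$ on $\mathbb R^r$. The density of $Ss/\beta$ at $y$ is $\beta^rh^{*\beta}(\beta y)$. If $y_1+\dots+y_\beta=\beta y$, then log-concavity and AM–GM give
$$\prod_jh(y_j)=\Big(\prod_jh(y_j)\Big)^{1/\beta}\Big(\prod_j\prod_{l\ne j}h(y_l)\Big)^{1/\beta}\le h(y)\cdot\frac1\beta\sum_j\prod_{l\ne j}h(y_l).$$
Any $\beta-1$ of the $y_l$ can serve as the variables of the convolution integral, so each product on the right integrates to $1$. Hence $h^{*\beta}(\beta y)\le h(y)$. The second claim follows from Theorem 1, since $W(s/\beta)=W(s)$. ∎

We now add the randomness of the sample. Take $\beta=1$, and write $\hat P_j$ and $\hat w_j$ for the weighted sample and its minimizer at sample size $j$. Let $\kappa_j$ be the law of $\hat w_j$, and let $Q_j(w)$ be a Borel version of $\mathbb E[\hat P_j\mid\hat w_j=w]$. The key step shows that each additional sample makes solutions with large backward error less likely.

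**Lemma 13.** *For $\kappa_j$-almost every $w$, the point $w$ minimizes $\mathcal L_{Q_j(w)}$. If $j>2d$, then for every Borel set $B$,*
$$\Big(1-\frac{2d}j\Big)^2\int_B\frac{\kappa_j(dw)}{\operatorname{aff}(Q_j(w),P)^2}\ \le\ \kappa_{j-1}(B).\tag{6}$$

**Proof.** The distributions $Q$ for which $w$ minimizes $\mathcal L_Q$ form a convex subset of $\mathbb R^n$. For almost every $w$, the conditional law of $\hat P_j$ is concentrated on this set. A convex set in finite dimension contains the mean of any law concentrated on it, which proves the first claim.

Fix a Borel set $A$. Given the sample $z=(z_1,\dots,z_j)$, define
$$U=\mathbb E\big[s_1\mathbf 1_A(\hat w_j)\mid z\big],\qquad V=\Pr\big(\hat w_j^{-1}\in A\mid z\big),$$
where $\hat w_j^{-1}$ is computed without the first sampled term. Apply (1) to the list $\ell_{z_1},\dots,\ell_{z_j}$, for which $U=\rho_1^+(A)$ and $V=\rho_1^-(A)$. Averaging over $z$ and using exchangeability and Cauchy–Schwarz, we obtain
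$$\Big(1-\frac{2d}j\Big)\kappa_j(A)\le\mathbb E\sqrt{UV}\le\sum_{i=1}^n\sqrt{\mathbb E[U\mathbf 1_{z_1=i}]\;\mathbb E[V\mathbf 1_{z_1=i}]}.$$

Since $V$ does not depend on $z_1$, the second factor equals $P_i\,\kappa_{j-1}(A)$. For the first factor, the total weight $T=\sum_ts_t$ has mean $j$ and is independent of $(z,s/T)$, which determines $\hat P_j$ and $\hat w_j$. By exchangeability,
$$\mathbb E[U\mathbf 1_{z_1=i}]=\frac1j\,\mathbb E\big[T\,(\hat P_j)_i\,\mathbf 1_A(\hat w_j)\big]=\int_A(Q_j(w))_i\,\kappa_j(dw).$$
Suppose that $\kappa_j(A)>0$, and let $Q_A$ be the $\kappa_j$-average of $Q_j$ over $A$. Substituting and squaring gives
$$(1-2d/j)^2\,\kappa_j(A)\le\operatorname{aff}(Q_A,P)^2\,\kappa_{j-1}(A).$$

Fix $\eta>0$. The affinity is uniformly continuous on the simplex. We can therefore partition $B$ into finitely many Borel cells $A$ on which $Q_j$ varies so little that $\operatorname{aff}(Q_A,P)\le\operatorname{aff}(Q_j(w),P)+\eta$ for all $w\in A$. Summing over the cells of positive measure gives (6) with $\operatorname{aff}+\eta$ in place of $\operatorname{aff}$. Monotone convergence as $\eta\to0$ completes the proof. ∎

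**Proof of Theorem 2.** For (a), optimality is the first claim of Lemma 13, and $\mathbb E[Q]=\mathbb E[\hat P]=P$. Jensen's inequality and (6) with $B=\mathbb R^d$ give
$$\big(\mathbb E\operatorname{aff}(Q,P)\big)^{-2}\le\mathbb E\big[\operatorname{aff}(Q,P)^{-2}\big]\le(1-2d/k)^{-2},$$
which is the stated bound.

For (b), let $\epsilon=\epsilon_d$. We may assume that $\epsilon<1$, since otherwise $Q=\hat P$ works. For each $j\le k$, choose a Borel set $E_j$ with $\kappa_j(E_j)=1$ on which $w$ minimizes $\mathcal L_{Q_j(w)}$. Let $B$ be the complement of
$$\bigcup_{j\le k}\big\{w\in E_j:\ \operatorname{Hel}^2(Q_j(w),P)\le\epsilon\big\}.$$
Every point outside $B$ has the required property, so it suffices to bound $\Pr(\hat w\in B)$.

On $B\cap E_j$ we have $\operatorname{aff}(Q_j(w),P)<1-\epsilon$. Thus, for $2d<j\le k$, inequality (6) gives
$$\kappa_j(B)\le\Big(\frac j{j-2d}\Big)^2(1-\epsilon)^2\,\kappa_{j-1}(B).$$
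Let $N=k-2d$ and $M=\lfloor N/2\rfloor$. Iterate from $j=k$ down to $j=2d+M+1$. There are at least $N/2$ steps, and
$$\prod_{j=2d+M+1}^{k}\frac j{j-2d}=\prod_{i=1}^{2d}\frac{N+i}{M+i}\le2^{2d}.$$
Hence $\kappa_k(B)\le4^{2d}(1-\epsilon)^N$. Finally, apply Lemma 12 conditionally on the sample. For general $\beta$ we get
$$\Pr(\hat w\in B)\le\beta^{2d}\kappa_k(B)\le(4\beta)^{2d}e^{-\epsilon(k-2d)}=\delta.\qquad∎$$

**Proof of Corollary 4.** Take $Q$ from Theorem 2(b). The $\tilde\ell_i$ are finite everywhere, so the sum rule gives $g_i\in\partial\tilde\ell_i(\hat w)$ and $g_0\in\partial R(\hat w)$ with $g_0+\sum_iQ_ig_i=0$. The vector $g_0+\sum_iP_ig_i$ lies in $\partial\mathcal L_P(\hat w)$ and equals $\sum_i(P_i-Q_i)g_i$. Its dual norm is at most
$$\|P-Q\|_1\le2\big\|\sqrt P-\sqrt Q\big\|_2=2\sqrt{2\operatorname{Hel}^2(Q,P)}.\qquad∎$$

Corollary 5 follows by adding one variable that records the value $f_{\hat P}(\hat w)$. The details are in Appendix A.

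## A Omitted proofs from Sections 2 and 3

**Proof of Lemma 9.** Each $\ell_i$ is proper, closed and convex, so it is the supremum of a sequence of affine functions $a_{i1},a_{i2},\dots$. Define
$$\ell_i^{(q)}=\frac1q\ln\sum_{j\le q}e^{qa_{ij}},\qquad\text{so that}\qquad\max_{j\le q}a_{ij}\le\ell_i^{(q)}\le\ell_i+\frac{\ln q}q .$$
Fix $s,\xi,\lambda$. Let $F_q$ be the objective minimized by $w_q=\widetilde W_{\lambda,q}(s,\xi)$, and let $w^\lambda$ minimize $F=\mathcal L_s+\frac\lambda2\|\cdot\|^2$. Since $F_q(w_q)\le F_q(w^\lambda)$, the upper bound gives $\limsup_qF_q(w_q)\le F(w^\lambda)$. For $q\ge J$, the lower bound gives
$$F_q(w)\ge\sum_is_i\max_{j\le J}a_{ij}(w)+\frac\lambda2\|w\|^2-\frac{\xi^\top w}q .$$
Taking $J=1$ shows that $(w_q)$ is bounded. For any limit point $\bar w$, letting $q\to\infty$ and then $J\to\infty$ gives $F(\bar w)\le F(w^\lambda)$. Hence $w_q\to w^\lambda$.

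Comparing $F(w^\lambda)$ with $F(W(s))$ shows that
$$\|w^\lambda\|\le\|W(s)\|,\qquad \mathcal L_s(w^\lambda)\le\min\mathcal L_s+\frac\lambda2\|W(s)\|^2 .$$
By lower semicontinuity, every limit point of $w^\lambda$ as $\lambda\to0$ is a minimizer of least norm, and so equals $W(s)$. ∎

**Proof of Corollary 5.** First suppose that the $f_i$ are smooth and compactly supported. Define losses in $d+1$ variables by
$$\ell_i'(w,t)=\ell_i(w)+\lambda\|w\|^2+\gamma\,(t-f_i(w))^2\quad\text{for }t\in[0,1],$$
and $\ell_i'=+\infty$ otherwise. The Hessian of $(t-f_i(w))^2$ is a psd matrix plus the term $2(f_i-t)\nabla^2f_i$ in the $w$ block. So $\ell_i'$ is convex whenever $\gamma>0$ and $\gamma\sup\|\nabla^2f_i\|\le\lambda$. The standing assumption holds by coercivity.

For any distribution $Q$, a minimizer $(w,t)$ of $\sum_iQ_i\ell_i'$ satisfies $t=f_Q(w)$. Let $(w',t')$ be the reweighted minimizer for the new losses. By Theorem 2(b), with probability at least $1-\delta$ there is a $Q$ with $\operatorname{Hel}^2(Q,P)\le\epsilon_{d+1}$ and $f_Q(w')=t'=f_{\hat P}(w')$. Since $f_i\le1$, the triangle inequality in $\mathbb R^n$ gives
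$$\Big|\sqrt{f_P(w')}-\sqrt{f_{\hat P}(w')}\Big|\le\big\|\sqrt P-\sqrt Q\big\|_2\le\sqrt{2\epsilon_{d+1}}.$$

The last term of $\ell_i'$ lies in $[0,\gamma]$. As $\gamma\to0$, the point $w'$ therefore tends to the minimizer of $\mathcal L_{\hat P}+\lambda\|\cdot\|^2$, which tends to $\hat w$ as $\lambda\to0$. Failure of the bound is a strict inequality, so Fatou's lemma shows that it has probability at most $\delta$ for $\hat w$ as well.

For Borel $f_i$, choose smooth, compactly supported, $[0,1]$-valued functions that converge to $f_i$ almost everywhere under the law of $\hat w$. Then apply Fatou's lemma again. ∎

## B Proof of the lower bounds

**Proof of Proposition 7(a).** Let $n=1000k$ and $a_i=(k+1)^{-i}$. The sample average $\bar a$ of the $a_i$ determines the sampled multiset, through the digits of $k\bar a$ in base $k+1$. So does the minimizer $v_0=\bar a/\sqrt{1-\bar a^2}$ of $\sqrt{1+v^2}-\bar av$.

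There are finitely many possible values of $v_0$. Choose smooth, compactly supported functions $f_i$ such that, at each of these values, $f_i(v_0)=1$ if $i$ was sampled and $f_i(v_0)=0$ otherwise. Define
$$\ell_i(v,t)=\sqrt{1+v^2}-a_iv+|t-\gamma f_i(v)|.$$
For small $\gamma>0$, both functions $\sqrt{1+v^2}\pm\gamma f_i(v)$ are convex. Then $\ell_i$ is a maximum of two convex functions, and it is coercive and $3$-Lipschitz.

The point $(v_0,\gamma)$ minimizes the smooth part of the equally weighted sample objective and makes all its absolute values vanish. It is the unique minimizer. At this point, the $t$-component of a subgradient of $\ell_i$ equals $1$ for unsampled $i$ and is at least $-1$ otherwise. Every subgradient of $\mathcal L_P$ thus has $t$-component at least $1-2k/n\ge0.99$.

If the point is optimal for $Q$, then $Q$ must put mass at least $1/2$ on the sample. Hence $\operatorname{aff}(Q,P)\le\sqrt{k/n}+\sqrt{1/2}<3/4$. ∎

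**Proof of Proposition 7(b).** Let $b=10^4$ and $r=\max\{1,\lfloor\log_b\sqrt\beta\rfloor\}$. The assumption on $k$ gives $k\ge2$ and $dr\le k$. Use the losses $\|w-x\|^2$. Each point $x_{m,j}=b^je_m$, for $1\le m\le d$ and $0\le j<r$, has probability $1/k$. The remaining mass is on $x=0$, whose test function is identically zero.

Let $N_{m,j}$ be the number of times that $x_{m,j}$ is sampled. It has mean $1$, second moment at most $2$, and $\Pr(N_{m,j}=0)\ge1/4$.

If $\beta<b^2$, then $r=1$, and we take $f_{m,0}(w)=\mathbf 1[w_m=0]$. Then $f_{\hat P}(\hat w)=0$ and $\mathbb Ef_P(\hat w)\ge d/(4k)$, which suffices.

Otherwise $\sqrt\beta\ge b^r$. Given the sample, $\hat P_{m,j}$ is a (possibly degenerate) Beta variable with mean $N_{m,j}/k$ and variance at most $N_{m,j}/(\beta k^2)$. Therefore
$$\mathbb E\big(k\hat P_{m,j}-N_{m,j}\big)^2\le1/\beta,\qquad\mathbb E\big(k\hat P_{m,j}\big)^2\le3 .$$
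Let $D_{m,j}(w)$ be the $j$th base-$b$ digit of the integer nearest to $k|w_m|$, and set $f_{m,j}=\mathbf 1[D_{m,j}=0]$. We have $k\hat w_m=\sum_lb^l\,k\hat P_{m,l}$. So $D_{m,j}(\hat w)=N_{m,j}$ unless
$$\Big|\sum_lb^l\big(k\hat P_{m,l}-N_{m,l}\big)\Big|\ge\frac12,\qquad\text{or}\quad\sum_{l<j}b^lN_{m,l}\ge b^j,\qquad\text{or}\quad N_{m,j}\ge b .$$
By Markov's inequality, these events have total probability at most $p=4/(b-1)$. Consequently $\mathbb Ef_{m,j}(\hat w)\ge1/4-p\ge0.24$.

Outside these events $\hat P_{m,j}f_{m,j}(\hat w)=0$, so Cauchy–Schwarz gives $\mathbb E[k\hat P_{m,j}f_{m,j}(\hat w)]\le\sqrt{3p}\le0.04$. Summing over $m$ and $j$ and using the triangle inequality in $L^2$, we conclude that
$$\mathbb E\Big[\Big(\sqrt{f_P(\hat w)}-\sqrt{f_{\hat P}(\hat w)}\Big)^2\Big]\ge\big(\sqrt{0.24}-\sqrt{0.04}\big)^2\,\frac{dr}k\ge0.08\,\frac{dr}k .$$
Since $r$ is at least a constant multiple of $\ln(2\beta)$, the claim follows. ∎
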